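# Average performance of the sparsest approximation: an exact formula and the optimal order of expansion for generic dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $d\in\mathbb R^N$ be uniformly distributed in the ball of radius $\theta$ of a norm $f_d$. Let $p_K$ be the probability that $d$ is within distance $\tau$, for a norm $\|.\|$, of a combination of $K$ columns of a dictionary $A$ of rank $N$, where $1\le K\le N-1$. Malgouyres and Nikolova showed that $p_K\sim C_Kt^{N-K}$ as $t=\tau/\theta\to0$. We determine how far this expansion continues for a generic orientation of the dictionary when the norms are arbitrary.**

**For any two norms and almost every rotation of $A$, the probability has an expansion in the $\lfloor K/2\rfloor+2$ consecutive powers of $t$ starting from $t^{N-K}$. In mean over the rotation, the remainder is**

$$O\big(t^{\,N-K+(K+1)^2/(2K)}\big).$$

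**This rate is optimal: for every $A$, $K$ and $\|.\|$, any faster rate fails for some norm $f_d$. For every dictionary, without rotation, we also give a formula for $p_K$ that is exact for all $t$. It shows that $p_K$ is a polynomial for small $t$ when $f_d$ is polyhedral, for instance the $\ell_1$ norm. The dimension and the dictionary are fixed in all asymptotic statements.**

***Index Terms*—sparsest approximation, $\ell_0$ minimization, average performance in approximation, sections of convex bodies, Macbeath regions.**

## I. The average performance problem

Let $A\in\mathbb R^{N\times M}$ have rank $N$, let $\|.\|$ be a norm and let $\tau>0$. The sparsest approximation of $d\in\mathbb R^N$ solves

$$(\mathcal P_d):\qquad \text{minimize }\ \ell_0(u)\ \text{ subject to }\ \|Au-d\|\le\tau,$$

where $\ell_0(u)$ counts the non-zero entries of $u$. The minimum is denoted by $\operatorname{val}(\mathcal P_d)$.

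Let $B$ and $F$ be the unit balls of $\|.\|$ and of a second norm $f_d$. In the Average Performance in Approximation (APA) methodology of Malgouyres and Nikolova [9], [10], $d$ is uniform in $\theta F$, and the model is assessed through the law of $\operatorname{val}(\mathcal P_d)$.

Fix $1\le K\le N-1$. Let $\mathcal V$ be the set of distinct $K$-dimensional subspaces spanned by columns of $A$, and let $\Sigma$ be their union. The span of at most $K$ columns always lies in a member of $\mathcal V$. Hence, with $t=\tau/\theta$,

$$p_K(t;A)\stackrel{\rm def}{=}\mathbb P(\operatorname{val}(\mathcal P_d)\le K)=\frac{\operatorname{vol}(F\cap(\Sigma+tB))}{\operatorname{vol}(F)}.\tag{1}$$

The main theorem of [9] states that, as $t\to0$,

$$p_K(t;A)=C_Kt^{N-K}+o(t^{N-K}),\qquad C_K=\sum_{V\in\mathcal V}\frac{\operatorname{vol}_{N-K}(P_{V^\perp}B)\operatorname{vol}_K(V\cap F)}{\operatorname{vol}(F)},\tag{2}$$

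where $P_{V^\perp}$ is the orthogonal projector onto $V^\perp$.

The estimate (2) requires nothing of the norms. A general norm is only guaranteed to have two derivatives almost everywhere, so one might expect the expansion to stop after a bounded number of terms. We show that, for almost every dictionary, the number of terms grows with $K$, and we find the optimal exponent of the remainder.

## II. Main results

We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $\sigma$ for the uniform probability on its unit sphere $S$. We fix $r,R>0$ with $rB_2\subset F\subset RB_2$.

Let $\mathcal W$ be the set of intersections of non-empty subfamilies of $\mathcal V$. For $W\in\mathcal W$ and $y\in W^\perp$, set

$$m_W(y)=\sum_{\substack{\emptyset\ne\mathcal S\subset\mathcal V\\ \bigcap\mathcal S=W}}(-1)^{\#\mathcal S+1}\prod_{V\in\mathcal S}\mathbf 1_{V+B}(y).$$

For any subspace $W$ and $y\in W^\perp$, define the *section function*

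$$g_W(y)=\operatorname{vol}_{\dim W}\big(F\cap(W+y)\big),$$

with $g_{\{0\}}=\mathbf 1_F$. The first theorem is elementary and holds for every dictionary.

**Theorem 1:** For any two norms, any $A$ of rank $N$, any $1\le K\le N-1$ and any $t>0$,

$$p_K(t;A)=\frac1{\operatorname{vol}(F)}\sum_{W\in\mathcal W}t^{N-\dim W}\int_{W^\perp}m_W(y)\,g_W(ty)\,dy.\tag{3}$$

Moreover:

(a) If $F$ is a polytope, then $p_K(\cdot\,;A)$ is a polynomial of degree at most $N$ on some interval $(0,t_0]$.

(b) If $f_d$ is of class $C^L$ outside the origin, $L\ge1$, then $t^{K-N}p_K(t;A)$ is a polynomial up to $o(t^L)$. If $f_d$ is real analytic there, it is a convergent power series for small $t$.

We now make no assumption on $f_d$. Set

$$\gamma_K=\frac{(K+1)^2}{2K}=\frac K2+1+\frac1{2K},\qquad\beta=N-K+\gamma_K.$$

The non-negative integers below $\gamma_K$ are $0,\dots,\lfloor K/2\rfloor+1$. Let $U$ be a Haar distributed orthogonal matrix, which we call a rotation. It acts on the dictionary only, and both norms stay fixed.

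**Theorem 2:** Let $f_d$ and $\|.\|$ be arbitrary norms, let $A$ have rank $N$, and let $1\le K\le N-1$. There are integrable functions $C_{K,q}(U)$ such that

$$p_K(t;UA)=\sum_{q=0}^{\lfloor K/2\rfloor+1}C_{K,q}(U)\,t^{N-K+q}+\mathcal R(t;U),\tag{4}$$

$$\mathbb E_U\sup_{0<s\le t}|\mathcal R(s;U)|\le Ct^{\beta},\qquad0<t\le1.\tag{5}$$

Here $C_{K,0}(U)$ is the constant (2) of the dictionary $UA$, and $C$ depends only on $N$, $A$, $\|.\|$, $r$ and $R$. For almost every $U$, we have $\mathcal R(t;U)=O(t^\beta\log^2(1/t))$ as $t\to0$.

The coefficients are given in (18). By Fubini's theorem, the expansion with the last remainder holds for Lebesgue almost every $N\times M$ dictionary.

**Theorem 3:** Fix $A$, $\|.\|$ and $K$ as in Theorem 2, and a positive function $\eta$ with $\eta(t)\to0$ as $t\to0$. There is a norm $f_d$ with the following two properties.

(a) For $U$ in a set of positive measure, no polynomial $Q$ of degree at most $\beta$ satisfies $p_K(t;UA)-Q(t)=O(\eta(t)t^\beta)$.

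(b) No measurable family $(Q_U)$ of such polynomials satisfies $\mathbb E_U|p_K(t;UA)-Q_U(t)|=O(\eta(t)t^\beta)$.

For $K\ge2$, the first integer power absent from (4) is at least $\beta+1/3$. The choice $\eta(t)=t^{1/3}$ thus shows that, for $K\geq2$, the number of terms in (4) cannot be increased in general.

The proof of Theorem 2 has four steps.

(i) Formula (3) reduces the question to the behavior of $g_W$ near $0$ for a random $W$.

(ii) We split $\mathbf 1_F$ into smooth bumps adapted to $F$, and count the bumps that are thin in a direction tangent to $\partial F$.

(iii) We bound the contribution of the bumps at depth $\varepsilon$ in two ways, by counting and by spherical harmonics. The two bounds meet at the exponent $\gamma_K$.

(iv) We sum over scales and pass from hyperplanes to all codimensions.

*Remark 1:* The rotation cannot be omitted from Theorem 2. Let $A$ be the identity and $f_d$ the $\ell_\alpha$ norm, $1<\alpha<2$. For small $y$ and $W\in\mathcal W$, we have $g_W(y)=g_W(0)(1-f_d(y)^\alpha)^{\dim W/\alpha}$. By (3), $p_K$ then contains a non-zero term in $t^{N-K+\alpha}$, whatever $K$ is.

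*Remark 2:* Take $N=2$, $K=1$, $A$ the identity, $f_d$ the $\ell_1$ norm and $B=B_2$. For $t\le1/2$, each axis contributes $4t-2t^2$ to the sum in (3), and the origin contributes $-4t^2$. Since $\operatorname{vol}(F)=2$, we get $p_1=4t-4t^2$.

## III. The exact formula: proof of Theorem 1

If $\bigcap\mathcal S=W$, the quadratic form $\sum_{V\in\mathcal S}|P_{V^\perp}y|^2$ is positive definite on $W^\perp$. It is at most $\#\mathcal S\max_{x\in B}|x|^2$ on $\bigcap_{V\in\mathcal S}(V+B)$. Hence there is $\Lambda$ such that

$$|m_W|\le2^{\#\mathcal V},\qquad m_W(y)=0\ \text{ for }|y|>\Lambda.\tag{6}$$

The same $\Lambda$ works for all the dictionaries $UA$, since a rotation preserves the eigenvalues of these forms.

By inclusion–exclusion,

$$\mathbf 1_{\Sigma+tB}(x)=\sum_{W\in\mathcal W}m_W(P_{W^\perp}x/t).$$

Integration over $F$ gives (3). The term $W=\{0\}$, if present, is a multiple of $t^N$ when $\Lambda t\le r$. Let now $k=\dim W\ge1$.

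*Assertion (a).* Write $F=\{x:\ell_j\cdot x\le1\text{ for all }j\}$ and fix $|y|\le\Lambda$. The section at $ty$ is a translate of

$$\{w\in W:\ \ell_j\cdot w\le1-t\,\ell_j\cdot y\ \text{ for all }j\}.$$

Each set $I$ of $k$ constraints that are independent on $W$ defines a candidate vertex, which is affine in $t$. The slack of constraint $j$ at this point is $c_{I,j}+t\,c'_{I,j}(y)$, with $c'_{I,j}$ linear. So there is $0<t_0<r/\Lambda$, independent of $y$, such that each slack keeps its sign ($+$, $0$ or $-$) on $(0,t_0]$.

On this interval the section has a constant face lattice, and its vertices are affine in $t$. Subdivide it barycentrically, using the averages of the vertices of the faces. The volume of each simplex is a determinant of constant sign, so $g_W(ty)$ is a polynomial in $t$ of degree at most $k$. By Lagrange interpolation its coefficients are bounded and measurable in $y$. Integration in $y$ proves (a).

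*Assertion (b).* For small $y$ and $e\in S\cap W$, let $\rho(e,y)>0$ solve $f_d(y+\rho e)=1$. At $y=0$, the derivative of the left side in $\rho$ is $f_d(e)>0$. By the implicit function theorem, $\rho$ is $C^L$, or analytic. The same is then true near $0$ of $g_W(y)=k^{-1}\int_{S\cap W}\rho(e,y)^kde$. Inserting its Taylor expansion in (3) and using (6) proves (b). ∎

## IV. An estimate for the sections of a convex body

In this section $n\ge3$, and $F\subset\mathbb R^n$ is a convex body, not necessarily symmetric, with $rB_2\subset F\subset RB_2$. We call $\kappa\in C_c^\infty(\mathbb R)$ *admissible* if its moments of orders $0,\dots,n+1$ vanish. We set

$$\kappa_t(s)=t^{-1}\kappa(s/t),\qquad Tu(\omega)=\int_{\mathbb R^n}u(x)\,\kappa_t(x\cdot\omega)\,dx,\quad\omega\in S.$$

Positive constants $c,C$ depend only on $n,r,R,\kappa$.

**Proposition 1:** If $\kappa$ is admissible and $0<t\le1$, then

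$$\|T\mathbf 1_F\|_{L^1(\sigma)}\le C\,t^{\,n^2/(2(n-1))}.$$

Since $|T\mathbf 1_F|\le C/t$, it suffices to treat small $t$.

### A. A partition of unity

Let $f$ be the gauge of $F$. For $x\in\operatorname{int}F$, define the depth and the centered Macbeath region by

$$\delta(x)=1-f(x),\qquad\mathcal M(x)=\{v:\ x+v\in F,\ x-v\in F\}.$$

Choose a subgradient $\nu(x)$ of $f$ at $x$. Then $\nu(x)\cdot x=f(x)$, $\nu(x)\cdot z\le f(z)$ for all $z$, and $|\nu(x)|\le1/r$. Therefore

$$r\delta(x)B_2\subset\mathcal M(x)\subset\{v:|\nu(x)\cdot v|\le\delta(x)\}\cap RB_2.\tag{7}$$

If $z=x+\zeta u$ with $u\in\mathcal M(x)$ and $0\le\zeta<1$, then

$$(1-\zeta)\mathcal M(x)\subset\mathcal M(z)\subset(1+\zeta)\mathcal M(x),\qquad|\delta(z)-\delta(x)|\le\zeta\delta(x).\tag{8}$$

The inclusions follow from the identities

$$z\pm(1-\zeta)v=\zeta(x+u)+(1-\zeta)(x\pm v),\qquad x\pm\frac{w}{1+\zeta}=\frac{(z\pm w)+\zeta(x-u)}{1+\zeta}.$$

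The bound on $\delta$ follows from $\nu(x)\cdot z\le f(z)\le(1-\zeta)f(x)+\zeta$.

Let $\zeta_0=1/(24\sqrt n)$. Choose a maximal family of points $x_i\in\operatorname{int}F$ for which the sets $X_i=x_i+\zeta_0\mathcal M_i$ are disjoint. Here $\mathcal M_i$, $\delta_i$ and $\nu_i$ denote the values at $x_i$. Let $E_i\subset\mathcal M_i\subset\sqrt nE_i$ be John's ellipsoid.

For any $x\in\operatorname{int}F$, the set $x+\zeta_0\mathcal M(x)$ meets some $X_i$. Then (8) gives $x\in x_i+3\zeta_0\mathcal M_i\subset x_i+\frac18E_i$.

The sets $X_i^*=x_i+\frac12\mathcal M_i$ have bounded overlap. Indeed, if $z\in X_i^*$, then $X_i\subset z+2\mathcal M(z)$ and $\operatorname{vol}X_i\ge c\operatorname{vol}\mathcal M(z)$.

Take affine images of a fixed non-negative smooth bump, equal to $1$ on $x_i+\frac18E_i$ and supported in $x_i+\frac14E_i$. Divide each by their sum, which is locally finite by (7) and (8). We obtain smooth functions $\psi_i\ge0$ with $\sum_i\psi_i=\mathbf 1_{\operatorname{int}F}$. When $X_i^*$ meets $X_j^*$, (8) gives $\mathcal M_i\subset3\mathcal M_j$. Hence

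$$|\partial_{v_1}\cdots\partial_{v_p}\psi_i|\le C\qquad(v_1,\dots,v_p\in\mathcal M_i,\ \ 0\le p\le n+2).\tag{9}$$

By (7), at most $C$ indices have $\delta_i>1/2$. Every other index has a *level* $\varepsilon\in\{2^{-1},2^{-2},\dots\}$, defined by $\varepsilon/2<\delta_i\le\varepsilon$. For such an index,

$$X_i^*\subset\Omega_\varepsilon\stackrel{\rm def}{=}\{\varepsilon/4\le\delta\le3\varepsilon/2\},\qquad\nu_i\cdot z\ge\tfrac14\ \text{ and }\ \tfrac r4\le|z|\le R\ \text{ on }X_i^*.\tag{10}$$

Its *tangential radius* $a_i\in(0,R]$ is the largest $a$ such that $aB_2\cap\nu_i^\perp\subset\mathcal M_i$. Let $I(\varepsilon,a)$ be the set of indices of level $\varepsilon$ with $a_i\le a$.

### B. Counting the thin regions

**Lemma 1:** For every level $\varepsilon$ and every $a>0$,

$$\sum_{i\in I(\varepsilon,a)}\operatorname{vol}\mathcal M_i\le Ca^2,\qquad\#I(\varepsilon,a)\le Ca\,\varepsilon^{-n/2}.$$

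*Proof:* The first bound follows from disjointness when $a>1$, so let $a\le1$. Let $D_b(z)$ be the mean of $f$ on $z+bB_2$, minus $f(z)$. By convexity, $D_b$ is non-negative and non-decreasing in $b$.

If $i\in I(\varepsilon,a)$, there is $v\perp\nu_i$ with $|v|\le2a$ and $f(x_i+v)>1$. Let $z\in X_i$. The point $x_i+v$ is the midpoint of $z+2v$ and $2x_i-z\in X_i$. With (8), this gives

$$f(z+2v)\ge f(x_i)+(2-\zeta_0)\delta_i.$$

We also have $f(z-2v)\ge\nu_i\cdot z\ge f(x_i)-\zeta_0\delta_i$ and $f(z)\le f(x_i)+\zeta_0\delta_i$. Thus

$$f(z+2v)+f(z-2v)-2f(z)\ge\delta_i.$$

The function $w\mapsto f(z+w)-f(z)-\nu(z)\cdot w$ is convex and non-negative. Its value at $\pm2v$ is at most its mean on $\pm2v+4aB_2$, hence at most $2^nD_{8a}(z)$. So $D_{8a}\ge c\varepsilon$ on $X_i$.

By homogeneity, $D_{16a}(\lambda z)=\lambda D_{16a/\lambda}(z)\ge D_{8a}(z)$ for $\lambda\in[1,2]$. A given point lies in $\lambda\Omega_\varepsilon$ for a set of such $\lambda$ of length at most $C\varepsilon$. Averaging in $\lambda$, we get

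$$\varepsilon\sum_{i\in I(\varepsilon,a)}\operatorname{vol}\mathcal M_i\le C\int_{\Omega_\varepsilon}D_{8a}\le C\varepsilon\int\chi\,D_{16a},$$

where $\chi\ge\mathbf 1_{2RB_2}$ is a fixed smooth function with compact support. Moving the averaging operator from $f$ to $\chi$ bounds the last integral by $Ca^2$. This proves the first bound.

By Cauchy–Schwarz, the second bound will follow from

$$\sum_{i\text{ of level }\varepsilon}\frac1{\operatorname{vol}\mathcal M_i}\le C\int_{\delta\ge\varepsilon/4}\frac{dx}{(\operatorname{vol}\mathcal M(x))^2}\le C\varepsilon^{-n}.\tag{11}$$

The first inequality in (11) comes from (8) and disjointness.

For the other, let $x(\xi)$ and $\Gamma(\xi)$ be the mean and covariance of the probability on $F$ with density proportional to $e^{\xi\cdot z}$. The map $\xi\mapsto x(\xi)$ is a diffeomorphism from $\mathbb R^n$ onto $\operatorname{int}F$, with differential $\Gamma(\xi)$ [4, Lemma 1].

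A centered real log-concave variable $Y$ satisfies the standard moment comparison $(\mathbb EY^2)^{1/2}\le C\,\mathbb E|Y|$, and $\mathbb E|Y|=2\mathbb EY_+\le2\sup Y$. Applying this to all linear marginals gives $c\,\Gamma(\xi)^{1/2}B_2\subset F-x(\xi)$. This ellipsoid is symmetric, so it lies in $\mathcal M(x(\xi))$, and

$$(\operatorname{vol}\mathcal M(x(\xi)))^2\ge c\det\Gamma(\xi).$$

Thus the integral in (11) is at most $C\operatorname{vol}\{\xi:\delta(x(\xi))\ge\varepsilon/4\}$.

Let $z_0$ maximize $\xi\cdot z$ on $F$. The function

$$s\mapsto s^n\int_Fe^{s\xi\cdot(z-z_0)}dz=\int_{s(F-z_0)}e^{\xi\cdot w}dw$$

is non-decreasing. Its logarithmic derivative at $s=1$ gives $\xi\cdot(z_0-x(\xi))\le n$. Since $\xi\cdot x\le f(x)\,\xi\cdot z_0$ and $\xi\cdot z_0\ge r|\xi|$, we obtain $r|\xi|\,\delta(x(\xi))\le n$. The set above is therefore contained in a ball of radius $C/\varepsilon$, which proves (11). ∎

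For a level $\varepsilon$, put $I_0=I(\varepsilon,t)$ and $I_j=I(\varepsilon,2^jt)\setminus I(\varepsilon,2^{j-1}t)$ for $j\ge1$. Let $u_{\varepsilon,j}=\sum_{i\in I_j}\psi_i$.

### C. A bound by counting

**Lemma 2:** $\|Tu_{\varepsilon,j}\|_{L^1(\sigma)}\le C2^{-j}t^n\varepsilon^{1-n/2}$.

*Proof:* Let $w_i(\omega)=\max_{v\in\mathcal M_i}v\cdot\omega$. Then $\pi_i(\omega)=w_i(\omega)+|x_i\cdot\omega|$ is the support function of $\Pi_i=\mathcal M_i+[-x_i,x_i]$.

An admissible function is the derivative of order $n+2$ of a compactly supported smooth function. When $w_i(\omega)>t$, integrate by parts $n+2$ times along a vector $v\in\mathcal M_i$ attaining $w_i(\omega)$, and use (9). Also, $T\psi_i(\omega)=0$ unless $|x_i\cdot\omega|\le w_i(\omega)+Ct$. Together with the trivial bound, these facts give, for every index $i$,

$$|T\psi_i(\omega)|\le C\,t^{-1}\operatorname{vol}(\mathcal M_i)\,\big(1+\pi_i(\omega)/t\big)^{-n-2}.\tag{12}$$

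Let $i$ have level $\varepsilon$, so that $\nu_i\cdot x_i\ge1/2$. We need two properties of $\Pi_i$.

- Each unit vector is $v+bx_i$ with $v\perp\nu_i$ and $|v|+|b|\le C$. Hence $\Pi_i\supset ca_iB_2$, that is, $\pi_i\ge ca_i$ on $S$.
- By (7), the translates $\mathcal M_i+5\delta_i l\,x_i$, with $l\in\mathbb Z$ and $5\delta_i|l|\le1$, are disjoint subsets of $\Pi_i$. Hence $\operatorname{vol}\Pi_i\ge c\operatorname{vol}(\mathcal M_i)/\varepsilon$.

The part of $B_2$ in the cone over $\{\omega\in S:\pi_i(\omega)\le s\}$ lies in $s\Pi_i^\circ$, where $\Pi_i^\circ$ is the polar body. John's theorem gives $\operatorname{vol}\Pi_i^\circ\le C/\operatorname{vol}\Pi_i$. Thus

$$\sigma\{\pi_i\le s\}\le Cs^n\varepsilon/\operatorname{vol}\mathcal M_i,$$

and this set is empty for $s<ca_i$. Summing (12) over the scales $s=2^lt$, $l\ge0$, yields

$$\|T\psi_i\|_{L^1(\sigma)}\le C\varepsilon\,t^{n-1}\min(1,t/a_i)^2.$$

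For $i\in I_j$ the last factor is at most $C4^{-j}$. Lemma 1 gives $\#I_j\le C2^jt\,\varepsilon^{-n/2}$, and the result follows. ∎

### D. A bound by spherical harmonics

**Lemma 3:** $\|Tu_{\varepsilon,j}\|_{L^2(\sigma)}\le C2^{-j}t^{n/2}\varepsilon^{1/2}$.

*Proof:* We first separate the radial variable. Let $\chi\in C_c^\infty(0,\infty)$ equal $1$ on $[r/4,R]$. For $\lambda\in\mathbb R$, set

$$\kappa^\lambda(s)=\frac1{2\pi}\int_0^\infty\chi(\rho)\,\kappa(\rho s)\,\rho^{-\mathrm i\lambda}\,\frac{d\rho}\rho.$$

These functions are admissible and are supported in a fixed interval. By integration by parts, $\|\kappa^\lambda\|_\infty$ decays faster than any power of $1+|\lambda|$. Mellin inversion and polar coordinates give

$$Tu_{\varepsilon,j}=c\int_{\mathbb R}Z^\lambda H^\lambda\,d\lambda,\tag{13}$$

where $H^\lambda=\sum_{i\in I_j}H_i^\lambda$ and

$$Z^\lambda H(\omega)=\int_SH(e)\,\kappa^\lambda_t(e\cdot\omega)\,d\sigma(e),\qquad H_i^\lambda(e)=\int_0^\infty\psi_i(\rho e)\,\rho^{n-1+\mathrm i\lambda}d\rho.$$

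*The operator.* By the Funk–Hecke formula, $Z^\lambda$ multiplies the harmonics of degree $l$ by

$$\mu_l=c\int\kappa^\lambda_t(s)\,P_{l,n}(s)\,(1-s^2)^{(n-3)/2}ds.$$

Here $P_{l,n}$ is the Gegenbauer polynomial of index $(n-2)/2$, normalized by $P_{l,n}(1)=1$. We use the classical facts [13, §§4.7 and 7.33]

$$\max_{|s|\le1/2}|P_{l,n}(s)|\le C(1+l)^{-(n-2)/2},\qquad P_{l,n}'=\frac{l(l+n-2)}{n-1}P_{l-1,n+2}.$$

They bound the $p$-th derivative of $P_{l,n}(s)(1-s^2)^{(n-3)/2}$ on $[-\frac12,\frac12]$ by $C(1+l)^{p-(n-2)/2}$, for $p\le n+2$. For small $t$ this interval contains the support of $\kappa_t^\lambda$. Taylor's formula and the vanishing moments then give

$$|\mu_l|\le C\|\kappa^\lambda\|_\infty\frac{\min(1,(1+l)t)^{n+2}}{(1+l)^{(n-2)/2}}\le C\|\kappa^\lambda\|_\infty\,t^{(n-2)/2}\min(1,(1+l)t)^2.$$

Consequently, with $\Delta_S$ the spherical Laplacian,

$$\|Z^\lambda H\|_{L^2}\le C\|\kappa^\lambda\|_\infty\,t^{(n-2)/2}\min\big(\|H\|_{L^2},\ t^2\|(1-\Delta_S)H\|_{L^2}\big).\tag{14}$$

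*The function.* For $e\in S$, let $h_i(e)$ be the length of $\{\rho>0:\rho e\in X_i^*\}$. We claim that, on $S$,

$$|H_i^\lambda|\le Ch_i,\qquad|(1-\Delta_S)H_i^\lambda|\le C(1+|\lambda|)^2a_i^{-2}h_i.\tag{15}$$

The first bound is clear. If $h_i(e)=0$, then $H_i^\lambda$ vanishes near $e$. Otherwise $\nu_i\cdot e\ge1/(4R)$ by (10), so every unit vector is $v+be$ with $v\perp\nu_i$ and $|v|+|b|\le C$.

The formula defining $H_i^\lambda$ extends it to $\mathbb R^n\setminus\{0\}$ as a homogeneous function of degree $-n-\mathrm i\lambda$. By (9), a derivative of order $p\le2$ along unit vectors of $\nu_i^\perp$ is at most $Ca_i^{-p}h_i(e)$ at $e$. These derivatives are themselves homogeneous. By Euler's identity, a further derivative along $e$ costs only a factor $C(1+|\lambda|)$. Since $a_i\le R$, all derivatives of order at most two are bounded at $e$ by $C(1+|\lambda|)^2a_i^{-2}h_i(e)$. This proves (15).

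Let $h=\sum_{i\in I_j}h_i$. The sets $X_i^*$ have bounded overlap and lie in $\Omega_\varepsilon$, whose radial thickness is at most $C\varepsilon$. So $h\le C\varepsilon$. By (10) and Lemma 1, $\int h\,d\sigma\le C(2^jt)^2$. Hence

$$\|h\|_{L^2}\le C\varepsilon^{1/2}2^jt.$$

Use the first term of the minimum in (14) when $j=0$, and the second when $j\ge1$. In both cases,

$$\|Z^\lambda H^\lambda\|_{L^2}\le C(1+|\lambda|)^2\|\kappa^\lambda\|_\infty\;t^{(n-2)/2}\,4^{-j}\,\varepsilon^{1/2}2^jt.$$

Integration in (13) completes the proof. ∎

### E. Proof of Proposition 1

By (7) and (12), the indices with $\delta_i>1/2$ contribute $O(t^{n+1})$. The series $\sum_i\psi_i$ converges in $L^1(\mathbb R^n)$, so Lemmas 2 and 3 give

$$\|T\mathbf 1_F\|_{L^1(\sigma)}\le Ct^{n+1}+C\sum_\varepsilon\min\big(t^{n/2}\varepsilon^{1/2},\ t^n\varepsilon^{1-n/2}\big).$$

The two expressions agree at $\varepsilon=t^{n/(n-1)}$, where they equal $t^{n^2/(2(n-1))}$. Since $n\ge3$, the terms decay geometrically on both sides of this value. ∎

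## V. The expansion: proof of Theorem 2

### A. Hyperplane sections

Let $F\subset\mathbb R^n$, $n\ge2$, be a symmetric convex body with $rB_2\subset F\subset RB_2$. Put $\gamma=\gamma_{n-1}=n^2/(2(n-1))$ and $g_\omega(s)=g_{\omega^\perp}(s\omega)$.

**Lemma 4:** There are functions $c_j(\omega)$, for the integers $0\le j<\gamma$, such that $c_0(\omega)=g_\omega(0)$, $\|c_j\|_{L^1(\sigma)}\le C$ and

$$\int_S\frac1u\int_{-u}^u\Big|g_\omega(s)-\sum_{j<\gamma}c_j(\omega)s^j\Big|\,ds\,d\sigma(\omega)\le Cu^\gamma\qquad(u>0).\tag{16}$$

The constant depends only on $n,r,R$.

*Proof:* For $u>r/4$, (16) follows from the boundedness of $g_\omega$ and the bounds on the $c_j$. We therefore assume $u\le r/4$.

If $n=2$, then $\gamma=2$ and we take $c_1=0$. The chord length $g_\omega$ is even and concave on its support, so $g_\omega(s)\le g_\omega(0)$. For $|s|<r$, polar coordinates give

$$\int_Sg_\omega(s)\,d\sigma(\omega)=\frac1\pi\int_{F\cap\{|x|>|s|\}}\frac{dx}{\sqrt{|x|^2-s^2}}=2\int_S\sqrt{\rho_F(e)^2-s^2}\,d\sigma(e),$$

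where $\rho_F\ge r$ is the radial function of $F$. The mean of $|g_\omega(s)-g_\omega(0)|$ is thus $O(s^2)$.

Let $n\ge3$. Then $\gamma$ is not an integer, and we set $J=\lceil\gamma\rceil$. Choose an even $\varphi\in C_c^\infty(\mathbb R)$ with integral $1$ and vanishing moments of orders $1,\dots,n+1$. The function $\kappa(s)=\varphi(s)-\frac12\varphi(s/2)$ and all its derivatives are admissible. Put

$$t_l=2^{-l},\qquad b_{\omega,0}=g_\omega*\varphi,\qquad b_{\omega,l}=g_\omega*\kappa_{t_l}\quad(l\ge1).$$

Then $g_\omega=\sum_{l\ge0}b_{\omega,l}$ on $(-r,r)$, where $g_\omega$ is continuous.

For $|z|\le r/2$ and $0\le j\le J$, apply Proposition 1 to the body $F-z$ and the function $\kappa^{(j)}$. This gives

$$\int_S|b_{\omega,l}^{(j)}(z\cdot\omega)|\,d\sigma(\omega)\le Ct_l^{\gamma-j},\tag{17}$$

the case $l=0$ being immediate. With $z=0$, we see that

$$c_j(\omega)=\frac1{j!}\sum_{l\ge0}b^{(j)}_{\omega,l}(0),\qquad j<\gamma,$$

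converges absolutely in $L^1(\sigma)$ and almost everywhere, and that $c_0(\omega)=g_\omega(0)$.

Now average (17) over $z\in2uB_2$. The density of $z\cdot\omega$ is at least $c/u$ on $[-u,u]$, so

$$\int_S\frac1u\int_{-u}^u|b_{\omega,l}^{(j)}(s)|\,ds\,d\sigma(\omega)\le Ct_l^{\gamma-j}.$$

Subtract from each $b_{\omega,l}$ its Taylor polynomial of degree $J-1$ at $0$. If $t_l\ge u$, use the integral form of the remainder. If $t_l<u$, bound the function and the polynomial separately. The left side of (16) is then at most

$$C\sum_{t_l\ge u}u^Jt_l^{\gamma-J}+C\sum_{t_l<u}\ \sum_{j<J}u^jt_l^{\gamma-j}\le Cu^\gamma,$$

because $J-1<\gamma<J$. ∎

### B. Sections of any dimension

Return to the unit ball $F\subset\mathbb R^N$ of $f_d$. Let $W$ be a uniform $k$-dimensional subspace, $1\le k\le N-1$, and let $e$ be a uniform unit vector of $W^\perp$. Conditionally on $Z=W\oplus\mathbb Re$, the vector $e$ is uniform in $S\cap Z$, and $s\mapsto g_W(se)$ is a hyperplane section function of $F\cap Z$.

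Lemma 4 applies to $F\cap Z$ with $n=k+1$ and the same $r,R$. Its coefficients $c_j(W,e)$ are jointly measurable, by the series that defines them. Set $G_{W,j}(y)=c_j(W,y/|y|)\,|y|^j$, which is positively homogeneous of degree $j$. Polar coordinates in $W^\perp$ give

$$\mathbb E_W\int_{|y|\le1}|G_{W,j}|\le C,\qquad\mathbb E_W\int_{|y|\le u}\Big|g_W-\sum_{j<\gamma_k}G_{W,j}\Big|\le Cu^{N-k+\gamma_k}.$$

We set $G_{W,j}=0$ for $j<0$. For $W=\{0\}$ we set $G_{W,0}=1$ and $G_{W,j}=0$ for $j\ne0$.

### C. End of the proof

Apply (3) to the dictionary $UA$ with a parameter $s\le t$. Each $UW$, $W\in\mathcal W$, is a uniform subspace of dimension $k=\dim W$. Replace $g_{UW}$ by $\sum_jG_{UW,j}$. By (6), the error is at most

$$C\int_{|y|\le\Lambda t}\Big|g_{UW}-\sum_jG_{UW,j}\Big|,$$

uniformly in $s\le t$.

For $k\ge1$, the mean of this error is at most $Ct^{N-k+\gamma_k}\le Ct^\beta$, since $\gamma_k-k$ decreases with $k$. For $k=0$, the error is bounded and vanishes when $\Lambda t\le r$, so it is also at most $Ct^\beta$.

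The remaining terms are monomials in $s$ with coefficients integrable in $U$. Those of degree at least $\beta$ are absorbed in $\mathcal R$. This proves (4) and (5), with

$$C_{K,q}(U)=\frac1{\operatorname{vol}(F)}\sum_{W\in\mathcal W}\int_{(UW)^\perp}m_{UW}(y)\,G_{UW,\;q-K+\dim W}(y)\,dy.\tag{18}$$

For $q=0$ only the subspaces $V\in\mathcal V$ contribute. Since $m_{UV}$ is the indicator of $P_{(UV)^\perp}B$, we recover (2).

Finally, (5) shows that $\sum_{l\ge1}l^{-2}2^{l\beta}\sup_{s\le2^{-l}}|\mathcal R(s;U)|$ has a finite mean. Its terms are thus bounded for almost every $U$, which is the last assertion. ∎

## VI. Optimality: proof of Theorem 3

We remove small random caps from the Euclidean ball. A cap that just misses $U\Sigma$ leaves the volume in the numerator of (1) unchanged for very small $t$, but lowers it at a definite scale. In this section constants depend only on $N$, $A$ and $\|.\|$.

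### A. The random norm

Let $\alpha,\varrho_0>0$ be small constants, and choose $C_0$ with $2B_2\subset C_0B$. For $j\ge1$, put $\alpha_j=2^{-j}\alpha$ and

$$u_j=\varrho_j^K/\alpha_j,\qquad t_j=C_0u_j,\qquad n_j=\lceil\alpha_j\varrho_j^{1-N}\rceil,\qquad b_j=2^{-j}(\alpha_jt_j)^\beta.$$

Here $\varrho_j\in(0,\varrho_0]$ is chosen so small that $u_j\le\varrho_0$, $t_j\le2^{-j}$ and $\eta(t_j)\le4^{-j}\alpha_j^\beta$. Since $\varrho_j^{N-1}\le\varrho_j^K\le\alpha_j$, we have

$$n_j\varrho_j^{N-1}\le2\alpha_j,\qquad b_j=o(t_j^\beta),\qquad\eta(t_j)t_j^\beta\le2^{-j}b_j.\tag{19}$$

For $j\ge1$ and $1\le i\le n_j$, take uniform points $p_{j,i}\in S$ and fair bits $\chi_{j,i}$, all independent. Define

$$Z_{j,i}=\{x\in B_2:|x\cdot p_{j,i}|>\cos\varrho_j\},\qquad F=B_2\setminus\bigcup_{\chi_{j,i}=1}Z_{j,i}.$$

The set $F$ is the intersection of $B_2$ with closed symmetric slabs, and it contains $(\cos\varrho_0)B_2$. It is therefore the unit ball of a norm.

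Fix $U$ and put $v_\chi(t)=\operatorname{vol}(F\cap(U\Sigma+tB))$. Call the configuration *regular* if $v_\chi(t_j)-Q(t_j)=O(b_j)$ for some polynomial $Q$ of degree at most $\beta$. By (19), such a $Q$ is unique, and its coefficients are successive limits along $(t_j)$. Regularity is thus a measurable property.

We shall show that regularity fails with probability at least $c>0$, for every $U$. By Fubini's theorem, some $F$ is then not regular for a set of $U$ of positive measure, and (19) gives (a). If (b) failed for this $F$, the sum $\sum_jb_j^{-1}|p_K(t_j;UA)-Q_U(t_j)|$ would have a finite mean, apart from finitely many terms. Almost every $U$ would then be regular, a contradiction.

### B. A cap close to the arrangement

Choose $V\in U\mathcal V$ and a non-empty relatively open set $O\subset V\cap S$ at positive distance from the other members of $U\mathcal V$. We obtain them by rotating a fixed choice made for $A$. Let $Y_j$ be the set of points

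$$p=v\cos\phi+e\sin\phi,\qquad v\in O,\quad e\in V^\perp\cap S,\quad\varrho_j<\phi\le\varrho_j+u_j.$$

For small $\varrho_0$, the angular distance from $p$ to $U\Sigma$ is $\phi$, and

$$\sigma(Y_j)\ge c\,\varrho_j^{N-K-1}u_j\ge c/n_j.$$

**Lemma 5:** If $p_{j,i}\in Y_j$, then the closure of $Z_{j,i}$ does not meet $U\Sigma$, and

$$\operatorname{vol}\big(Z_{j,i}\cap(U\Sigma+t_jB)\big)\ge c_1(\alpha_jt_j)^\beta.$$

*Proof:* We drop the indices. The first claim follows from $\phi>\varrho$.

Put $h=\varrho^K\le\min(\varrho,u)$. Let $q$ be the point of the arc from $p$ to $v$ at angle $\varrho-h/2$ from $p$. Then

$$q\cdot p\ge\cos\varrho+\varrho h/8,\qquad\operatorname{dist}(q,V)\le u+h/2.$$

The space $V'=V\cap v^\perp$ has dimension $K-1$ and is orthogonal to $p$ and $q$. The space $V''=(V'\oplus\mathbb Rq)^\perp$ has dimension $N-K$. Consider the points

$$x=\rho\,\frac{q+z+w}{|q+z+w|},\qquad z\in V',\ |z|\le c\sqrt{\varrho h},\qquad w\in V'',\ |w|\le ch,\qquad1-c\varrho h\le\rho\le1.$$

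We have $|w\cdot p|=|w\cdot(p-q)|\le c\varrho h$ and $1\le|q+z+w|^2\le1+2c^2\varrho h$. For a small absolute $c$, it follows that $x\cdot p>\cos\varrho$ and $\operatorname{dist}(x,V)\le2u$. So these points lie in $Z\cap(V+tB)$. Their volume is at least a constant times

$$(\varrho h)^{(K+1)/2}\,h^{N-K}=h^{\gamma_K+N-K}=h^\beta,$$

and $h=\alpha_jt_j/C_0$. ∎

Let $\mathcal G_j$ be the event that some $i$ satisfies the following two conditions:

- the closure of $Z_{j,i}$ misses $U\Sigma$;
- the part of $Z_{j,i}\cap(U\Sigma+t_jB)$ that lies in no other cap has volume at least $\frac12c_1(\alpha_jt_j)^\beta$.

This event depends only on the points, not on the bits.

Shrink $Y_j$ so that $\sigma(Y_j)=c_0/n_j$, with a constant $0<c_0\le1/2$. With probability at least $c_0/2$, exactly one of the points $p_{j,1},\dots,p_{j,n_j}$ falls in $Y_j$. Condition on this event, on the index and on that point. All other points are then independent, with densities at most $2$ with respect to $\sigma$.

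By (19), a fixed $x$ lies in another cap with conditional probability at most

$$C\sum_ln_l\varrho_l^{N-1}\le C\alpha\le1/4,$$

once $\alpha$ is small. Markov's inequality and Lemma 5 give $\mathbb P(\mathcal G_j)\ge c_0/4$. Hence infinitely many $\mathcal G_j$ occur with probability at least $c_0/4$.

### C. The effect of one cap cannot cancel

Fix points for which infinitely many $\mathcal G_j$ occur. We show that almost no sequence of bits is regular.

For an integer $L$, let $\mathcal X_L$ be the set of $\chi$ for which some polynomial $Q_\chi$ of degree at most $\beta$ satisfies $|v_\chi(t_l)-Q_\chi(t_l)|\le Lb_l$ for all $l$. Suppose that $\mathbb P(\mathcal X_L)>0$.

Approximate $\mathcal X_L$ in measure by a set that depends on finitely many bits. This shows that, for all large $j$ and all $i$, the set $\mathcal X_L$ meets its image under the flip of bit $(j,i)$. Take a large $j$ for which $\mathcal G_j$ holds, with witness $i$. There are then $\chi,\chi'\in\mathcal X_L$ that differ only by $\chi_{j,i}=0$ and $\chi'_{j,i}=1$.

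The closure of $Z_{j,i}$ misses $U\Sigma$, so $v_\chi(t)=v_{\chi'}(t)$ for all sufficiently small $t$. Uniqueness gives $Q_\chi=Q_{\chi'}$. At $t=t_j$ we obtain

$$\tfrac12c_1(\alpha_jt_j)^\beta\le v_\chi(t_j)-v_{\chi'}(t_j)\le2L\,2^{-j}(\alpha_jt_j)^\beta,$$

which is false for large $j$. Thus every $\mathcal X_L$ is a null set, and regularity fails with probability at least $c_0/4$. ∎

## VII. Relation with earlier work

### A. Average performance in approximation

The model, the representation (1) and the leading term (2) are due to Malgouyres and Nikolova [9]. Their longer report [10] also gives two-sided bounds, which locate $p_K$ up to $O(t^{N-K+1})$. There, the overlaps of the cylinders $V+tB$ and the variation of the sections are treated as errors. Formula (3) keeps both exactly.

For generic orientations, Theorem 2 replaces the relative error $O(t)$ by $O(t^{\gamma_K})$ in mean, still for arbitrary norms. Theorem 3 shows that no better rate holds for all norms.

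The works [1] and [11] bound the achievable distortion, or the required redundancy, in terms of the size of the dictionary. They address a different question from the expansion of $p_K$ for a given dictionary.

### B. Sections of convex bodies

For smooth bodies, Gardner, Koldobsky and Schlumprecht [6] express the derivatives of $g_\omega$ at $0$ through Fourier transforms of powers of the norm.

For arbitrary convex bodies, Brandolini, Hofmann and Iosevich [3] prove that the spherical quadratic mean of $\widehat{\mathbf 1_F}$ is $O(|\xi|^{-(N+1)/2})$. Direct Fourier inversion on $W^\perp$ then gives, for almost every $K$-dimensional $W$, regularity of $g_W$ of every positive order below $K-(N-1)/2$. This threshold is at most $K/2$, and it gives nothing for $K\le(N-1)/2$. Section V concerns only the expansion at $y=0$, and reaches the order $\gamma_K$ in every codimension.

### C. Origin of the tools

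Coverings by Macbeath regions, and overlap properties such as (8), go back to Ewald, Larman and Rogers [5]. The partition of unity is the usual one for a slowly varying metric [7, §1.4].

The estimate (11) is a summed form of the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [2, Theorem 4.2], who also balance a packing bound against a dual one. Our proof of it uses the logarithmic Laplace transform, as in [8] and [4]. The randomization in Section VI is in the spirit of Stein [12].

To our knowledge, the use of the tangential radius in Lemmas 1–3, the exponent $\gamma_K$ and its optimality are new.

## VIII. Conclusion

For every dictionary, the probability of a $K$-sparse approximation is given by the exact formula (3). It is a polynomial for small $\tau/\theta$ when the data norm is polyhedral. For arbitrary norms and almost every orientation of the dictionary, it has an expansion with $\lfloor K/2\rfloor+2$ terms, and the optimal exponent of the mean relative remainder is $(K+1)^2/(2K)$.

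We have not tracked the dependence of the constants on the dimension. We also do not know whether the logarithm can be removed from the almost sure bound.
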